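# Spatiotemporal Energy Consistency Controls Coarse-Grained Molecular Kinetics up to Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based diffusion models supply potentials for coarse-grained molecular dynamics (CGMD). Nie et al. bounded the equilibrium error of such a potential by the sum $\mathcal E$ of its spatial and temporal training errors, and observed that the resulting simulations also reproduce metastable transitions. Equilibrium accuracy does not explain this observation, and $\mathcal E$ does not control the force error. Here we determine when spatiotemporal consistency guarantees the dynamics. If the force error is at most $\Lambda$, learned and exact Langevin trajectories differ by $O(\mathcal E\Lambda^{1/4}+\mathcal E\log(2+1/\mathcal E))$. Transition probabilities therefore converge whenever $\Lambda\mathcal E^4\to0$, even if the force error diverges. This condition is sharp. For every smooth target, there are models with vanishing training and free-energy errors, and with $\Lambda\mathcal E^4$ growing arbitrarily slowly, whose dynamics is frozen. Weighting the errors by $t^{-a}$ in diffusion time removes the need for a force bound. For uniform errors the critical exponent is $a=1/7$, and for mean-square errors $a>1/3$ suffices. We also show that $4/7$ is the critical Hölder exponent for the stability of underdamped Langevin dynamics under perturbations of a smooth potential.

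## 1 Introduction

A coarse-grained potential is used to compute both the populations of molecular states and the transitions between them. Diffusion models can learn such a potential from equilibrium configurations alone, by taking the model energy at small or zero diffusion time [2, 3]. Populations can also be obtained by reverse diffusion, so access to dynamics is a principal reason for wanting the potential.

Nie et al. [1] showed that the zero-time Boltzmann distribution is controlled by the spatial score error together with the temporal energy-derivative error. Their Spatiotemporal Energy Consistency (STEC) objective penalizes both. They also report accurate transition matrices for fast-folding proteins. Their theorem does not cover this finding, since a model can have the right equilibrium and the wrong rates [4].

The usual route to a dynamical guarantee is Girsanov's theorem, which requires a small mean-square force error. STEC does not provide one. It constrains spatial gradients only on average over diffusion time, and the force at time zero can remain arbitrarily inaccurate. We ask whether the dynamics is nevertheless correct.

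We show that it is correct up to a precise threshold. A moving particle responds to the time integral of the force, and spatiotemporal consistency keeps the error in this integral small along straight paths. The difficulty is that the erroneous force bends the path and may hold the particle where the error accumulates. We bound this feedback, and then construct potentials that saturate the bound. They consist of shallow curved channels, which are invisible to equilibrium statistics but stop transport.

## 2 Methodology

### 2.1 Diffusion-Based Potentials and Their Dynamics

We use unit masses and $k_{\rm B}T=1$. Let $q=e^{-U}$ be a probability density on $\mathbb R^d$, where $d=3n$ for $n$ beads. Let $p_t$, $t\in[0,1]$, be its variance-preserving diffusion path, with a smooth positive noise schedule. Put $u_t=-\log p_t$. A model is a smooth function $u^\theta_t(x)$, with error $f_t=u^\theta_t-u_t$. We assume throughout:

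- **(A1)** $U$ is smooth and $U\ge 1-M$ for some constant $M$.
- **(A2)** The model satisfies $u_0^\theta\ge -M$ and terminal matching, $u_1^\theta=u_1$.

No convexity or mixing assumption is made. For $a,b<1$ and $p\in\{2,\infty\}$, define

$$
\mathcal E_p^{a,b}=\Big[\int_0^1 t^{-a}\|\nabla f_t\|^2_{L^p(p_t)}dt\Big]^{1/2}+\Big[\int_0^1 t^{-b}\|\partial_t f_t\|^2_{L^p(p_t)}dt\Big]^{1/2},\qquad \mathcal E=\mathcal E_2^{0,0}.
$$

For normalized energies, $\mathcal E$ is a constant multiple of $\mathcal E_{\rm space}+\mathcal E_{\rm time}$ in [1]. Our upper bounds do not require normalization.

In physical time $s$, CGMD with potential $u$ and friction $\gamma>0$ is

$$
dX_s=V_s\,ds,\qquad dV_s=-\nabla u(X_s)\,ds-\gamma V_s\,ds+\sqrt{2\gamma}\,dW_s .
$$

Let $(X,V)$ use $u=U$ and let $(X^\theta,V^\theta)$ use $u=u_0^\theta$. They share the same noise and the same initial point, drawn from $q\otimes\mathcal N(0,I)$.

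Fix a horizon $T$ and a radius $\rho\ge1$. Let $T_\rho$ be the minimum of $T$ and the first time either process leaves the phase-space ball of radius $\rho$. The trajectory error is

$$
\mathcal D_\rho=\Big(\mathbb E\sup_{s\le T_\rho}|X_s^\theta-X_s|^2\Big)^{1/2}.
$$

Constants may depend on $d,U,M,\gamma,T,\rho,a,b$ and the schedule, but never on the model.

### 2.2 Spatiotemporal Characterization of Trajectory Error

**Theorem 1 (Spatiotemporal trajectory error bound).** *Let $\Lambda\ge1$ bound $|\nabla f_0|$ on $\{|x|\le\rho+1\}$. Then*

$$
\mathcal D_\rho\le C\,\mathcal E\big(\Lambda^{1/4}+\log(2+1/\mathcal E)\big).
$$

With a fixed force bound, the trajectory error is thus nearly linear in the errors of [1].

The theorem also applies far outside the range of Girsanov's bound. Take $f_0=k^{-2/3}\sin(kx_1)$, and switch this error off smoothly over diffusion time $1/k$. The root-mean-square force error grows like $k^{1/3}$. However, $\mathcal E=O(k^{-1/6})$, so $\mathcal D_\rho\to0$.

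### 2.3 Diffusion-Time Weighting

Stronger supervision near $t=0$ gives bounds in which the size of the force does not appear.

**Theorem 2 (Trajectory bounds without a force bound).** *Let $a,b<1$.*

1. *If $4a+3b>1$, then $\mathcal D_\rho\le C\mathcal E_\infty^{a,b}$.*
2. *If $2a+b>1$, then $\mathcal D_\rho\le C\mathcal E_2^{a,b}$.*

With equal weights, the conditions are $a>1/7$ and $a>1/3$. Theorems 1 and 2 are proved in Appendices B.1–B.5.

## 3 Results and Discussions

### 3.1 Metastable Dynamics in CGMD

**Corollary 3 (Transition probabilities).** *Consider a sequence of models for which $\Lambda\mathcal E^4\to0$ for each $\rho$, or for which one of the bounds in Theorem 2 tends to zero. Then $\sup_{s\le T}|X^\theta_s-X_s|\to0$ in probability for every $T$.*

*In particular, take any finite partition into states of positive probability with Lebesgue-null boundaries. At every fixed lag time, the learned transition matrix converges to the exact one.*

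Here "exact" refers to Langevin dynamics in the true potential of mean force. Its difference from projected atomistic dynamics is a separate modeling error.

### 3.2 Frozen Dynamics with Accurate Thermodynamics

Just beyond the thresholds of Theorem 1 and Theorem 2(1), motion can stop altogether.

**Theorem 4 (Kinetic arrest).** *Let $d\ge2$, let $U$ satisfy (A1), and fix $T>0$ and $\eta\in(0,1)$. Let $K=K(\delta)\to\infty$ as $\delta\to0$, as slowly as desired. There are families of normalized models satisfying (A2) such that, for all small $\delta$,*

$$
\sup_x|f_0(x)|\le\delta^2,\qquad \mathbb P\Big(\sup_{s\le T}|X_s^\theta-X_0^\theta|>\eta\Big)\le\eta .
$$

*With $\Lambda=1+\sup|\nabla f_0|$, the family can be chosen to have any one of the following properties.*

1. *$\mathcal E\to0$ and $\Lambda\mathcal E^4=O(K^2)$.*
2. *$\mathcal E^{a,b}_\infty\to0$, for prescribed $a,b<1$ with $4a+3b<1$.*
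3. *$\mathcal E^{a,b}_2\to0$, for prescribed $a,b<1$ with $5a+3b<2$.*

The exact dynamics is not frozen. The exponent $1/4$ in Theorem 1 and the line $4a+3b=1$ in Theorem 2 are therefore optimal, for every target.

These models give the free energy of every region to within $\delta^2$. They change the spectral gap of *overdamped* dynamics by a factor of at most $e^{2\delta^2}$ [19], so the arrest is an effect of inertia.

The mechanism can be described heuristically. A channel of depth $\delta^2$ captures particles whose transverse velocity is below $\delta$. These form a fraction $\delta$ of all particles, and noise releases them after time $\delta^2$. If the channel has radius of curvature $\delta^2$, each capture randomizes the direction of motion. A medium filled with such channels has mean free path $\delta$, so a wall of thickness $K\delta$ is almost opaque. Appendix B.6 gives the proof.

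The analysis in [1] uses $a=b=0$, and its implementation uses weights comparable to $t$, that is, $a=b=-1$. Both choices lie in the range of Theorem 4(2). With these weights, small training errors alone cannot certify kinetics, and some further control, such as $\Lambda$ in Theorem 1, is necessary.

### 3.3 Transferability to General Learned Potentials

The same estimates apply to any smooth potential $U+f_0$, however it was obtained.

**Corollary 5 (Critical regularity).** *Take norms on $\{|x|\le\rho+1\}$, and let $\Lambda\ge1$ bound $|\nabla f_0|$ there. Then*

$$
\mathcal D_\rho\le C_\nu\|f_0\|_{C^\nu}\quad(4/7<\nu<1),\qquad 
\mathcal D_\rho\le C\big(\|f_0\|_\infty^3\Lambda^4\big)^{1/7}\quad(\|f_0\|_\infty\le1).
$$

*For $d\ge2$, the arrest of Theorem 4 occurs along a family with $\|f_0\|_{C^\nu}\to0$ for every $\nu<4/7$ and $\|f_0\|_\infty^3\Lambda^4=O(K^4)$.*

## 4 Conclusions

Spatiotemporal energy consistency controls Langevin trajectories without controlling forces. For the unweighted mean-square errors of [1], the sharp condition is $\Lambda\mathcal E^4\to0$. For uniform errors, the sharp weighting threshold is $4a+3b=1$.

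Two cases remain open. We have not settled the critical line $4a+3b=1$ itself. For equally weighted mean-square errors with no force bound, we locate the critical exponent only in $[1/4,1/3]$.

The results concern population errors and continuous-time dynamics, with constants that depend on dimension and horizon. A numerical integrator must still resolve the learned force. We do not claim that trained networks develop the channels of Theorem 4.

# Appendix

## A Related Work

**Spatiotemporal energy learning.** Joint supervision in space and noise level appears in [5], and its statistical benefit for Gaussian mixtures is analyzed in [6]. Like the theorem of [1], these works concern densities.

**Failure of learned dynamics.** Cao et al. [7] and Ananth and Yue [8] show that small population errors can coexist with poor sampling in high dimension. Their trapping examples start in regions of exponentially small target probability, and [8] also treats equilibrium mismatch. Theorem 4 holds in each fixed dimension $d\ge2$, from the exact equilibrium, with an energy error that vanishes uniformly.

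**Rough forces.** Chen, Hao and Zhang [9], following [10], prove weak well-posedness throughout the scaling-subcritical Hölder range. For conservative forces, this corresponds to potentials in $C^\nu$ with $\nu>2/3$. Chen and Ren [11] treat supercritical drifts in Lebesgue spaces. Our question is stability around a smooth potential. Corollary 5 passes below the scaling exponent $2/3$ and identifies the threshold for that question.

**Techniques.** We use the resolvent representation of additive functionals [15], the frequency splitting of averaging lemmas [12], hypoelliptic commutators [13, 18], and the classical trace and paraproduct methods. The gain from integrating a force along trajectories appears in [14, 16]. The construction in Theorem 4 is inspired by channeling in bent crystals [17].

## B Technical Details

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dx\,dv)$, and put $\|h\|_j=\|(1-\Delta_v)^{j/2}h\|$. The notation $\lesssim$ hides constants independent of the model.

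The operators $\Delta_k$, $k=1,2,4,\dots$, are Littlewood–Paley blocks in $x$. For $k\ge2$ their symbols are supported in $k/2\le|\xi|\le2k$. Hats denote Fourier transforms in $x$.

### B.1 Localization and reduction to a resolvent equation

**Confinement.** For either potential $u$, the energy $H_s=|V_s|^2/2+u(X_s)+M$ is at least $|V_s|^2/2$. It satisfies

$$
dH_s=\gamma(d-|V_s|^2)\,ds+\sqrt{2\gamma}\,V_s\cdot dW_s .
$$

Hence $H_s+\gamma d(T-s)$ is a nonnegative local supermartingale. Given the initial point, the probability that $H$ reaches a level $L$ before time $T$ is at most $(H_0+\gamma dT)/L$. This bounds the velocity and therefore the displacement. Thus neither process explodes, and

$$
\mathbb P(T_\rho<T)\to0\qquad(\rho\to\infty), \tag{1}
$$

uniformly over any family in which $f_0$ is bounded in $L^2$ on each ball.

**Truncation.** Fix a smooth compactly supported field $F_0(x,v)$ equal to $-\nabla U-\gamma v$ on the phase-space ball of radius $\rho$. Let $F(x)$ be smooth, supported in $|x|\le\rho+1$, and equal to $-\nabla f_0$ on $|x|\le\rho$. Put

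$$
\mathcal T=v\cdot\nabla_x,\qquad \mathcal A=\mathcal T+F\cdot\nabla_v,\qquad \mathcal L=\mathcal A+F_0\cdot\nabla_v+\gamma\Delta_v .
$$

Let $Z_s$ be the process with generator $\mathcal L$, driven by the same initial point and noise. It agrees with $(X^\theta_s,V_s^\theta)$ up to $T_\rho$.

Set $\lambda=1+\sup|\operatorname{div}_vF_0|$, and let $\mathcal Rg(z)=\int_0^\infty e^{-\lambda s}\,\mathbb E_z g(Z_s)\,ds$.

**Proposition 6 (Resolvent bounds).** *For $g\in C_c^\infty$, the function $e=\mathcal Rg$ satisfies*

$$
\|e\|_1^2\lesssim\langle g,e\rangle,\qquad \sup_{s\le T}\mathbb E\Big|\int_0^s g(Z_{s'})\,ds'\Big|^2\lesssim\|e\|_1^2 ,
$$

*with constants independent of $F$.*

*Proof.* The Jacobian determinant of the stochastic flow is $\exp\int_0^s\operatorname{div}_vF_0\ge\exp(-(\lambda-1)s)$. So the semigroup has $L^2$ norm at most $\exp((\lambda-1)s/2)$, and $e\in L^2$. The initial density is bounded by (A1), so the density of $Z_s$ is bounded uniformly for $s\le T$.

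The equation $(\lambda-\mathcal L)e=g$ holds in distributions. Since $[\partial_{v_i},\mathcal T]=\partial_{x_i}$, Hörmander's theorem [18] shows that $e$ is smooth. Multiply by $e$ times the square of a cutoff at radius $L$, and let $L\to\infty$. The cutoff errors vanish because $e\in L^2$ and the drift grows at most linearly. This gives

$$
\int\big(\lambda+\tfrac12\operatorname{div}_vF_0\big)e^2+\gamma\|\nabla_ve\|^2=\langle g,e\rangle .
$$

The second bound follows from the density bound and Itô's formula,

$$
\int_0^s g(Z)=e(Z_0)-e(Z_s)+\lambda\int_0^s e(Z)+\sqrt{2\gamma}\int_0^s\nabla_ve(Z)\cdot dW.\qquad\square
$$

**Reduction.** Choose $\Phi_i(v)\in C_c^\infty$ equal to $v_i$ on $|v|\le\rho+1$. Put

$$
e_i=\mathcal R(F\cdot\nabla\Phi_i),\qquad I_i(s)=\int_0^s(F\cdot\nabla\Phi_i)(Z_{s'})\,ds'.
$$

Before $T_\rho$, the vector $Y=V^\theta-V-I$ satisfies

$$
(X^\theta-X)'=Y+I,\qquad Y'=\nabla U(X)-\nabla U(X^\theta)-\gamma(Y+I).
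$$

Gronwall's inequality bounds $\sup_{s\le T_\rho}|X^\theta_s-X_s|$ by $C\int_0^T|I|\,ds$. Hence $\mathcal D_\rho\lesssim\max_i\|e_i\|_1$.

Dynkin's formula gives $e_i+\Phi_i=\mathcal R(\lambda\Phi_i-F_0\cdot\nabla\Phi_i-\gamma\Delta\Phi_i)$, so $|e_i|\lesssim1$. We therefore study solutions of

$$
\mathcal Te+F\cdot\nabla_v(e+\Phi)=G,\qquad |e|\lesssim1,\qquad D:=\|e\|_1+\|G\|_{-1}<\infty, \tag{2}
$$

where $\Phi(v)\in C_c^\infty$ is fixed and may be zero.

For $e=e_i$ we have $G=\lambda e-F_0\cdot\nabla_ve-\gamma\Delta_ve$, so $D\lesssim\|e\|_1$. Choosing the index that maximizes $\|e_i\|_1$ gives

$$
\mathcal D_\rho^2\lesssim D^2\lesssim\langle F\cdot\nabla\Phi,e\rangle . \tag{3}
$$

We use (2) in the weak form

$$
\langle e,\mathcal Th\rangle=\langle F\cdot\nabla_v(e+\Phi),h\rangle-\langle G,h\rangle . \tag{4}
$$

This holds whenever $\|h\|_1+\|\mathcal Th\|<\infty$. Indeed, mollification in $x$ and a cutoff in $v$ commute with $\mathcal T$. They reduce the claim to $h\in H^1(\mathbb R^{2d})$ with bounded velocity support.

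### B.2 From training errors to the zero-time force

Take $F=-\zeta\nabla f_0$, where $0\le\zeta\le1$ is a fixed smooth cutoff.

**Proposition 7 (Trace bound).** *Let $a,b<1$, $b>-1$, and $\nu=(1+b)/(2-a+b)$. Then*

$$
\|F\|_{H^{\nu-1}}\lesssim\mathcal E_2^{a,b},\qquad \|\Delta_kF\|_{L^\infty}+\|\Delta_kF\|_{L^2}\lesssim k^{1-\nu}\mathcal E_\infty^{a,b}.
$$

*Proof.* On each ball, $p_t$ is bounded below uniformly in $t$. The errors therefore control the corresponding local Lebesgue norms.

Let $g_t=\zeta\nabla f_t=\nabla(\zeta f_t)-f_t\nabla\zeta$, and let $\bar g$ be its average over $[t_*/2,t_*]$. In any norm, Cauchy–Schwarz gives

$$
|\bar g|^2\lesssim t_*^{a-1}\int_0^1t^{-a}|g_t|^2dt,\qquad |g_0-\bar g|^2\lesssim t_*^{1+b}\int_0^1t^{-b}|\partial_tg_t|^2dt .
$$

At $t_*=k^{-2/(2-a+b)}$, the prefactors are $k^{2-2\nu}$ and $k^{-2\nu}$.

For the first claim, apply this to $\hat g_t(\xi)$ with $k=(1+|\xi|^2)^{1/2}$, multiply by $k^{2\nu-2}$, and integrate in $\xi$. The resulting $H^{-1}$ norm of $\partial_tg_t$ is controlled by the local $L^2$ norm of $\partial_tf_t$.

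For the second claim, apply it to $\Delta_kg_t$ in $L^2\cap L^\infty$. There the norm of $\Delta_k\partial_tg_t$ is at most $Ck\|\partial_tf_t\|_{L^\infty}$. $\square$

### B.3 Regularity along free flights

Let $\tau$ range over $1,\frac12,\frac14,\dots$. Choose velocity scales $\mu_\tau$ with

$$
\sqrt\tau\le\mu_\tau\le1,\qquad \mu_\tau\le\mu_{2\tau}\le2\mu_\tau .
$$

For each $v$, the sets

$$
\Omega_\tau=\{\xi:\ \tau\mu_\tau|\xi|\le1,\ \tau|\xi\cdot v|\le1\}
$$

are convex and symmetric, and $2\Omega_{2\tau}\subset\Omega_\tau$.

Fix an even smooth function $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $P_\tau$ be the multiplier $\chi(\tau\mu_\tau|\xi|)\chi(\tau\xi\cdot v)$. Put $Q_1=P_1$ and $Q_\tau=P_\tau-P_{2\tau}$ for $\tau<1$. The symbol of $Q_\tau$ is supported in $2\Omega_\tau$, and it vanishes on $\Omega_{2\tau}$ when $\tau<1$.

Let $\omega(v)=\exp(-|v|)$ and $\|h\|_\omega=\|\omega^{1/2}h\|$. Integrating over the slab $|\xi\cdot v|\le2/\tau$ gives

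$$
\|P_\tau F\|_\omega+\|Q_\tau F\|_\omega\lesssim\alpha_\tau:=\Big(\int|\hat F|^2\min\{1,(\tau|\xi|)^{-1}\}\,d\xi\Big)^{1/2}.
$$

Adjacent values of $\alpha_\tau$ are comparable, and

$$
\alpha_\tau\lesssim\tau^{\nu-1}\|F\|_{H^{\nu-1}}\qquad(1/2\le\nu\le1). \tag{5}
$$

For a solution of (2), define

$$
N=\sup_\tau\frac{\|Q_\tau e\|_\omega}{\mu_\tau},\qquad S=\sum_\tau\alpha_\tau\mu_\tau .
$$

Multiplication by $\nabla\Phi(v)$ commutes with $Q_\tau$, and only neighboring blocks overlap. Hence

$$
|\langle F\cdot\nabla\Phi,e\rangle|\lesssim NS. \tag{6}
$$

**Proposition 8 (Feedback estimate).** *Every solution of (2) satisfies, with $\mu=\mu_\tau$,*

$$
\|Q_\tau e\|_\omega\lesssim\mu D+\tau\alpha_\tau+\tau\|F\|_{L^\infty}D, \tag{7}
$$

$$
\|Q_\tau e\|_\omega\lesssim\mu D+\frac{\tau\alpha_\tau}{\mu}+\Big(\frac{\tau NS}{\mu}\Big)^{1/2}. \tag{8}
$$

*The constants do not depend on the choice of the scales $\mu_\tau$.*

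*Proof.* The case $\tau=1$ is immediate, so let $\tau<1$. Let $\mathcal M$ be convolution in $v$ with a standard even mollifier of radius $\mu$, and put $\bar e=Q_\tau\mathcal Me$. Then

$$
\|Q_\tau e-\bar e\|_\omega\lesssim\mu D,\qquad \|\bar e\|_\omega^2=\langle e,\mathcal MQ_\tau(\omega\bar e)\rangle .
$$

A multiplier $m(\tau\mu\xi,\tau\xi\cdot v)$ with $m\in C_c^\infty(\mathbb R^{d+1})$ is an integrable superposition of translations in $x$. It is therefore bounded on $L^\infty$. In particular, $|\bar e|\lesssim1$.

*Test functions.* Let $\mathcal C$ consist of finite sums of functions $\mathcal M'Q'(\omega\bar e)$, where:

- $\mathcal M'$ is convolution with $\mu^{-d}\varphi(v/\mu)$, with $\varphi$ smooth and supported in the unit ball;
- $Q'$ is a multiplier of the form just described, supported in $2\Omega_\tau$.

All kernels and symbols used below range over bounded sets of smooth functions, because $\mu_{2\tau}/\mu_\tau\in[1,2]$.

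We have $\tau\mathcal T\mathcal M'=\mathcal M'\tau\mathcal T+\sum_i\mathcal M_i'\,\tau\mu\partial_{x_i}$, where $\mathcal M_i'$ has profile $z_i\varphi(z)$. Thus $\mathcal C$ is stable under $\tau\mathcal T$, $\mu\partial_{v_i}$ and $\tau\mu\partial_{x_i}$. Each $\psi\in\mathcal C$ has spatial spectrum in $4\Omega_\tau$ and satisfies

$$
\|\psi\|\le\|\psi/\omega\|_\omega\lesssim\|\bar e\|_\omega,\qquad |\psi|\lesssim\omega .
$$

As a function of $(\tau\mu\xi,\tau\xi\cdot v)$, the symbol of $Q_\tau$ vanishes near the origin. It is therefore a sum of these coordinates times smooth compactly supported symbols. Consequently,

$$
\mathcal MQ_\tau(\omega\bar e)=\tau\mathcal T\psi_0+\sum_i\tau\mu\,\partial_{x_i}\psi_i=\tau\mathcal Th+\mu\operatorname{div}_vh',
$$

with $\psi_i,h,h'_i\in\mathcal C$. The last step uses $\partial_{x_i}=\partial_{v_i}\mathcal T-\mathcal T\partial_{v_i}$. By (4) and $\tau/\mu\le\mu$,

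$$
\|\bar e\|_\omega^2\lesssim\mu D\|\bar e\|_\omega+\tau|\langle F\cdot\nabla_v(e+\Phi),h\rangle|. \tag{9}
$$

To obtain (7), bound $F\cdot\nabla_ve$ directly in $L^2$. In the term containing $\nabla\Phi$, replace $F$ by $P_{\tau/8}F$.

*Separation of scales.* To obtain (8), put $\psi=\mu\nabla_vh$, whose components lie in $\mathcal C$. The last term in (9) equals $(\tau/\mu)|\langle e+\Phi,F\cdot\psi\rangle|$. Write

$$
F=P_{\tau/8}F+\sum_{\sigma\le\tau/16}Q_\sigma F .
$$

Since $e+\Phi$ is bounded, the first piece contributes at most $C\alpha_\tau\|\bar e\|_\omega$ to the pairing.

For $\sigma\le\tau/16$, we have $4\Omega_\tau\subset\frac12\Omega_{2\sigma}$. The spectrum of $Q_\sigma F\cdot\psi$ thus lies in $3\Omega_\sigma$ and avoids the interior of $\Omega_{4\sigma}$. This product pairs to zero with $\Phi(v)$. It also pairs to zero with $Q_{\sigma'}e$ unless $\sigma/4\le\sigma'\le4\sigma$. Since $|\psi|\lesssim\omega$, its contribution is at most $CN\mu_\sigma\alpha_\sigma$.

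These contributions sum to at most $CNS$. Substitution in (9) proves (8). $\square$

**Proposition 9 (Choice of scales).** *Let $\Lambda\ge\max\{1,\|F\|_{L^\infty}\}$, $\varepsilon\ge\|F\|_{H^{-1/2}}$ and $A\ge2$. Put*

$$
B=\varepsilon\big(\Lambda^{1/4}+\log(2+1/\varepsilon)\big),\qquad \mu_\tau=\min\{1,\ A\tau^{1/3},\ \Lambda\tau+\sqrt\tau\}.
$$

*Then $S\lesssim A^{3/4}B$ and $N\lesssim D+\varepsilon+A^{-9/4}B$.*

*Proof.* These scales satisfy the conditions at the start of this subsection. Use $\mu_\tau\le\min\{A\tau^{1/3},\Lambda\tau\}+\sqrt\tau$ and sum geometric series. For every $Y>0$,

$$
\sum_\tau\mu_\tau\min\{\tau^{-1/2},Y\}\lesssim A^{3/4}\Lambda^{1/4}+\log(2+Y). \tag{10}
$$

By (5) and the bounded support of $F$, we have $\alpha_\tau\lesssim\min\{\varepsilon\tau^{-1/2},\Lambda\}$. Taking $Y=\Lambda/\varepsilon$ gives the bound on $S$.

Estimate (7) shows that $N<\infty$. When $\mu_\tau=\Lambda\tau+\sqrt\tau$, it gives $\|Q_\tau e\|_\omega/\mu_\tau\lesssim D+\varepsilon$. The same bound is trivial when $\mu_\tau=1$.

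In the remaining case, $\mu_\tau=A\tau^{1/3}\le\Lambda\tau+\sqrt\tau$. Since $A\ge2$, this forces $\tau^{-1/6}\lesssim(\Lambda/A)^{1/4}$. Now (8) gives

$$
\frac{\|Q_\tau e\|_\omega}{\mu_\tau}\lesssim D+\varepsilon A^{-2}\tau^{-1/6}+(NS/A^3)^{1/2}\lesssim D+A^{-9/4}B+(NA^{-9/4}B)^{1/2}.
$$

Take the supremum and absorb the last term by Young's inequality. $\square$

### B.4 Proof of the mean-square bounds

*Proof of Theorem 1.* Proposition 7 with $a=b=0$ allows $\varepsilon=C\mathcal E$. Apply Proposition 9 with $A=2$. By (3) and (6), $D^2\lesssim NS\lesssim(D+B)B$. Hence $\mathcal D_\rho\lesssim D\lesssim B$. $\square$

*Proof of Theorem 2(2).* The hypothesis gives $b>-1$ and $2/3<\nu<1$. Put $\varepsilon=\|F\|_{H^{\nu-1}}\lesssim\mathcal E_2^{a,b}$ and $\mu_\tau=\tau^{1/3}$. By (5),

$$
S\lesssim\varepsilon\sum_\tau\tau^{\nu-2/3}\lesssim\varepsilon .
$$

Estimate (7) gives $N<\infty$, and (8) gives $N\lesssim D+\varepsilon+(N\varepsilon)^{1/2}$. Thus $N\lesssim D+\varepsilon$. By (3) and (6), $D^2\lesssim(D+\varepsilon)\varepsilon$, so $\mathcal D_\rho\lesssim\varepsilon$. $\square$

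### B.5 Proof of the uniform bound

**Proposition 10 (Stability at the critical regularity).**

$$
\mathcal D_\rho\lesssim\varepsilon:=\sum_k k^{-3/7}\big(\|\Delta_kF\|_{L^\infty}+\|\Delta_kF\|_{L^2}\big).
$$

*Proof.* Since $\mathcal D_\rho\le2\rho$, we may assume that $\varepsilon$ is small. Let $e$ be as in (3). Write $|\psi|_\sharp=(\|\psi\|\|\psi\|_1)^{1/2}$ and

$$
[e]=\sup_k\ \sup_{|\psi|_\sharp\le1}k^{3/7}|\langle\Delta_ke,\psi\rangle| .
$$

Decomposing $F$ gives $|\langle F\cdot\nabla\Phi,e\rangle|\lesssim\varepsilon[e]$. By (3), it suffices to prove $[e]\lesssim D+\varepsilon$.

The block $k=1$ contributes at most $CD$. Fix $k\ge2$ and $|\psi|_\sharp\le1$. Put $\mu=k^{-2/7}$ and replace $\psi$ by $\Delta_k\psi$.

The part of $\psi$ with velocity frequencies above $1/\mu$ has $\|\cdot\|_{-1}$ norm at most $C\mu^{3/2}=Ck^{-3/7}$. Its pairing with $e$ is $O(k^{-3/7}D)$. Removing this part, we may assume $|\nabla_v^j\psi|_\sharp\lesssim\mu^{-j}$ for each $j$.

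Put $y=v\cdot\xi/|\xi|$ and $m(y)=(1-(y\chi(y))')/y$. The function $m$ and its derivatives belong to $L^2(\mathbb R)$. Direct differentiation gives

$$
\hat\psi=\partial_y\big(y\chi(y/\mu)\hat\psi\big)+i(\xi\cdot v)\hat h,\qquad 
\hat h=\frac{m(y/\mu)\hat\psi-\chi(y/\mu)\,\mu\partial_y\hat\psi}{i|\xi|\mu}.
$$

The one-dimensional inequality $\sup|g|^2\le\|g\|_{L^2}\|g'\|_{L^2}$ implies $\|n(y)\hat\psi\|\le\|n\|_{L^2(\mathbb R)}|\psi|_\sharp$ for any function $n$.

Therefore the first term in the decomposition has $\|\cdot\|_{-1}$ norm $O(k^{-3/7})$. Also $\|h\|_j\lesssim k^{-1}\mu^{-1/2-j}$ for $j=0,1,2$, so

$$
\|h\|\lesssim k^{-6/7},\qquad \|h\|_1\lesssim k^{-4/7},\qquad|\nabla_vh|_\sharp\lesssim k^{-3/7}.
$$

By (4),

$$
|\langle e,\psi\rangle|\lesssim k^{-3/7}D+|\langle F\cdot\nabla_v(e+\Phi),h\rangle| .
$$

Since $F\cdot\nabla_v(e+\Phi)\in L^2$, this already shows that $[e]<\infty$.

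The blocks $\Delta_jF$ with $j\le16k$ have total $L^2\cap L^\infty$ norm $O(k^{3/7}\varepsilon)$. They contribute $O(k^{-3/7}\varepsilon(D+1))$ to the last pairing.

For $j>16k$, the product $\Delta_jF\cdot\nabla_vh$ has spatial frequencies comparable to $j$. Thus $\Phi$ does not contribute, and

$$
|\langle e,\Delta_jF\cdot\nabla_vh\rangle|\lesssim j^{-3/7}[e]\,\|\Delta_jF\|_{L^\infty}\,k^{-3/7}.
$$

Summing gives $[e]\lesssim D+\varepsilon(D+1+[e])$. For small $\varepsilon$, we conclude that $[e]\lesssim D+\varepsilon$. $\square$

*Proof of Theorem 2(1).* The hypothesis gives $b>-1$ and $\nu>4/7$. Combine Propositions 7 and 10. $\square$

*Proof of Corollary 3.* In each case $b>-1$. The identity $f_0=-\int_0^1\partial_tf_t\,dt$ then bounds $f_0$ in $L^2$ on every ball, so (1) applies. Together with $\mathcal D_\rho\to0$, it gives convergence in probability. The exact position at any fixed time has a density, so it almost surely avoids the boundaries of the states. $\square$

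### B.6 Proof of kinetic arrest

*Proof of Theorem 4.* We may assume $2\le K\le\log(1/\delta)$. By (1), choose $\rho$ so that $\mathbb P(T_\rho<T)\le\eta/2$ whenever $|f_0|\le1$. Constants may now depend on $\eta$, and all limits are as $\delta\to0$.

Put $v_*=2\rho+2$ and $c=1/(4v_*^2)$. Choose a channel radius $R$, wall thickness $\ell$ and channel width $w$ by

$$
R\in\{\delta^2,\ \delta^{3/2}/K\},\qquad \ell=KR^2/\delta^3,\qquad w=cR\delta^2 .
$$

For both choices, $\ell\to0$, $R/\ell\to0$, and eventually $R\ge\delta^2$.

**Step 1: The potential.** Fix $\beta\in C_c^\infty((-\frac12,\frac12))$ with $0\le\beta\le1=\beta(0)$. Tile space by cubic *cells* of side $6R$, and let $y$ denote position relative to the center of a cell. For $1\le j\le R/w$, put $R_j=R+jw$. Define the periodic function

$$
f_{\rm per}(x)=-\delta^2\sum_j\beta\big((|y|-R_j)/w\big).
$$

Its wells occupy the disjoint spherical shells $\big||y|-R_j\big|<w/2$.

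Cover $\{|x|\le\rho\}$ by the finitely many *boxes* that meet it in a fixed cubic grid of diameter $\eta/2$. Let $\mathcal W$ be the closed $\ell$-neighborhood of their faces. Set $f=f_{\rm per}$ in cells meeting $\mathcal W$, and $f=0$ elsewhere.

We use the potential $U+f$ and take $F=-\nabla f$. The function $f$ is smooth, its support has volume $O(\ell)$, and

$$
|f|\le\delta^2,\qquad|F|\lesssim R^{-1},\qquad \|F\|_{H^{-1/2}}^2\lesssim\|f\|_{L^2}\|\nabla f\|_{L^2}\lesssim KR/\delta\to0 .
$$

In Proposition 9 we may therefore take $\Lambda\asymp1/R$ and $\varepsilon^2\asymp KR/\delta$. Then $B^2\asymp KR^{1/2}/\delta\ge1$. Choose $A=2+B^{4/9}$. Every solution of (2) with $D\lesssim1$ then has $N\lesssim1$, and

$$
\frac{A^{3/2}R^{1/2}}{\ell}\lesssim K^{-2/3}(\delta^2/R)^{4/3}\to0 . \tag{11}
$$

**Step 2: Flux through a wall.** Let $\phi$ be the indicator of one box, mollified at radius $\ell$. Its gradient is supported in $\mathcal W$, and $|\nabla^j\phi|\lesssim\ell^{-j}$. In particular, $\|\nabla\phi\|_{L^1}\lesssim1$.

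Put $H=|v|^2/2+f$, so that $\mathcal AH=0$. Choose a smooth $\chi_0\ge0$ equal to one on $(-\infty,\rho^2]$ and zero on $[\rho^2+1,\infty)$. Define

$$
\Xi=\phi\chi_0(H),\qquad g=\mathcal A\Xi=\chi_0(H)\,v\cdot\nabla\phi,\qquad r=\Xi+\mathcal Rg .
$$

By Dynkin's formula, $r=\mathcal R(\lambda\Xi-F_0\cdot\nabla_v\Xi-\gamma\Delta_v\Xi)$. The source on the right is uniformly bounded and has uniformly bounded support. Hence $r$ solves (2) with $\Phi=0$ and $D\lesssim1$. Step 1 gives

$$
|r|\lesssim1,\qquad \|\mathcal Ar\|_{-1}\lesssim1,\qquad\|Q_\tau r\|_\omega\lesssim\mu_\tau . \tag{12}
$$

Since $\langle\mathcal A\Xi,\Xi\rangle=0$, Proposition 6 gives $\|\mathcal Rg\|_1^2\lesssim\langle g,r\rangle$.

In Steps 3 and 4 we prove that, for every fixed nonnegative $m\in C_c^\infty((0,v_*))$,

$$
\langle r,\ m(|v|)\,v\cdot\nabla\phi\rangle\to0. \tag{13}
$$

Now $\chi_0(H)\to\chi_0(|v|^2/2)$ uniformly, and this limit can be approximated in $L^1(dv)$ by such profiles $m(|v|)$. Using $|r|\lesssim1$ and $\|\nabla\phi\|_{L^1}\lesssim1$, we see that (13) implies

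$$
\|\mathcal Rg\|_1\to0. \tag{14}
$$

**Step 3: Trapped orbits carry negligible flux.** In the $j$th shell of a cell, put

$$
J=\frac{|y\wedge v|}{R_j},\qquad E_j=\frac{|v|^2-J^2}{2}+f_{\rm per}.
$$

Both are conserved by Hamiltonian motion in the radial potential $f_{\rm per}$. Write $|y|=R_j+w\sigma$ and $v\cdot y/|y|=\delta z$. Then

$$
E_j=\frac{\delta^2z^2}{2}-\delta^2\beta(\sigma)+\frac{J^2}{2}\Big(\frac{R_j^2}{|y|^2}-1\Big).
$$

For $J\le v_*$, it follows that

$$
\frac{E_j}{\delta^2}=\frac{z^2}{2}-\beta(\sigma)-\frac{cJ^2\sigma R}{R_j}+O(\delta^2). \tag{15}
$$

The third term has absolute value at most $1/8$.

Fix a nonnegative $\chi_1\in C_c^\infty((-2,-\frac12))$ with $\chi_1(-1)>0$. Define the smooth positive function

$$
\kappa(J)=\frac{|S^{d-2}|}{6^dJ}\int_1^2\varrho^{d-1}\int_{-1/2}^{1/2}\int_{\mathbb R}\chi_1\Big(\frac{z^2}{2}-\beta(\sigma)-\frac{cJ^2\sigma}{\varrho}\Big)\,dz\,d\sigma\,d\varrho .
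$$

On each shell of each cell, set

$$
\Theta=\delta^{-1}\chi_1(E_j/\delta^2)\,\frac{m(J)}{\kappa(J)},
$$

and set $\Theta=0$ elsewhere. By (15), $\Theta$ vanishes near the shell boundaries. It is therefore smooth and periodic, and $\mathcal A\Theta=0$ in every cell meeting $\mathcal W$.

On its support, $|z|\le2$ and $|v|=J+o(1)$, so $|v|$ is bounded above and away from zero. For each $x$, its velocity support has volume $O(\delta)$. Since $\nabla_vE_j=O(\delta)$ there, we have $|\Theta|\lesssim\delta^{-1}$ and $|\nabla_v\Theta|\lesssim\delta^{-2}$.

Let $\bar\Theta(v)$ be the average of $\Theta$ over a cell. In polar coordinates, the surface measure of the directions $y/|y|$ with $z\in dz$ is

$$
|S^{d-2}|\big(1-\delta^2z^2/|v|^2\big)^{(d-3)/2}\,\frac{\delta\,dz}{|v|}.
$$

The sum over shells is a Riemann sum in $\varrho=R_j/R$. By (15) and the definition of $\kappa$,

$$
\bar\Theta(v)\to m(|v|)\quad\text{uniformly}. \tag{16}
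$$

Put $\Psi=\Theta\,v\cdot\nabla\phi$ and $h=\Theta\,y\cdot\nabla\phi$. Then

$$
\mathcal Ah=\Psi+\Theta\,y\cdot(\nabla^2\phi)v,\qquad \|h\|_1\lesssim\frac R\ell\,\delta^{-2}(\ell\delta)^{1/2}=K^{-1/2}.
$$

The Hessian term has $L^1$ norm $O(R/\ell)$. Using (12),

$$
|\langle r,\Psi\rangle|\lesssim K^{-1/2}+R/\ell\to0. \tag{17}
$$

**Step 4: Trapped orbits determine the total flux.** We show that translating $r$ by a vector $x'$ with $|x'|\lesssim R$ has a negligible effect on (17).

Along a straight line $x+sv$ within one cell, $y\cdot v$ increases at rate $|v|^2$. On the support of $\Theta$ we have $|y\cdot v|\lesssim R\delta$. The integral of $\Theta$ along the line is therefore $O(R)$ per cell. A time interval of length $\tau$ meets $O(1+\tau/R)$ cells.

Let $\Pi_\tau$ be the multiplier $\chi(\tau\xi\cdot v/2)$. It averages along these lines with a rapidly decreasing kernel of time scale $\tau$, and $\Pi_\tau Q_\tau=Q_\tau$. Thus

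$$
\|\Pi_\tau\Psi\|_{L^\infty}\lesssim\ell^{-1}\min\{\delta^{-1},1+R/\tau\},\qquad\|\Pi_\tau\Psi\|_{L^1}\lesssim1 .
$$

Interpolation gives

$$
\|\Pi_\tau\Psi\|\lesssim\ell^{-1/2}\Big(1+R^{1/2}\min\{\tau^{-1/2},(R\delta)^{-1/2}\}\Big).
$$

The spatial frequencies of $Q_\tau r$ are $O(1/(\tau\mu_\tau))$. By (12), the difference $\tilde r=r(\cdot+x',\cdot)-r$ satisfies

$$
\|Q_\tau\tilde r\|_\omega\lesssim\min\{\mu_\tau,R/\tau\}.
$$

The weight $\omega$ is bounded below on the velocity support of $\Psi$. Summing over $\tau$, and using (10) with $\Lambda\asymp1/R$, we obtain

$$
\begin{aligned}
|\langle\tilde r,\Psi\rangle|
&\lesssim\ell^{-1/2}\Big[\sum_\tau\min\{A\tau^{1/3},R/\tau\}+R^{1/2}\big(A^{3/4}R^{-1/4}+\log(1/\delta)\big)\Big]\\
&\lesssim\ell^{-1/2}A^{3/4}R^{1/4}.
\end{aligned}
$$

This tends to zero by (11). Together with (17), it shows that $\langle r,\Psi(\cdot-x',\cdot)\rangle\to0$ uniformly in $x'$.

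Average $x'$ over one period. The average of $\Psi(\cdot-x',\cdot)$ differs from $\bar\Theta(v)\,v\cdot\nabla\phi$ by $O(R/\ell)$ in $L^1$. Now (16) proves (13).

**Step 5: Freezing.** On the event $T_\rho=T$, we have $\chi_0(H)=1$ along the trajectory. Hence

$$
\int_0^sg(Z_{s'})\,ds'=\phi(X_s^\theta)-\phi(X_0^\theta).
$$

By (14) and Proposition 6, the left side tends to zero in $L^2$ for each $s\le T$. The density bound for $Z_s$ also gives $\mathbb P(T_\rho=T,\ X_s^\theta\in\mathcal W)=O(\ell)$.

Apply this to every box and to a finite net of times, containing zero, with spacing at most $\eta/(2\rho)$. Outside an event of probability $\eta/2+o(1)$, we have $T_\rho=T$ and the particle occupies its initial box at every time in the net. Its speed is then at most $\rho$, so its displacement never exceeds $\eta$.

**Step 6: Training errors.** Let $0\le\vartheta\le1$ be smooth, with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. For $t_0<1$, define

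$$
u_t^\theta=u_t+\vartheta(t/t_0)f+\log\mathcal Z_t,\qquad \mathcal Z_t=1+\int p_t\big(e^{-\vartheta(t/t_0)f}-1\big)\,dx .
$$

This model is normalized and satisfies (A2). Since $-\delta^2\le f\le0$ and $0\le\log\mathcal Z_0\le\delta^2$, we have $|f_0|\le\delta^2$.

The functions $p_t$ and $\partial_tp_t$ are bounded on a fixed ball containing the support of $f$. So $|\partial_t\log\mathcal Z_t|\lesssim\|f\|_{L^1}/t_0$ for $t\le t_0$, and the error vanishes for $t\ge t_0$. Since $a,b<1$,

$$
(\mathcal E_p^{a,b})^2\lesssim t_0^{1-a}\|\nabla f\|_{L^p}^2+t_0^{-1-b}\|f\|_{L^p}^2 .
$$

For $R=\delta^2$, we have $\|\nabla f\|_{L^2}^2\lesssim K\delta^{-3}$, $\|f\|_{L^2}^2\lesssim K\delta^5$ and $\Lambda\lesssim\delta^{-2}$. Taking $t_0=\delta^4$ gives $\mathcal E^2\lesssim K\delta$ and $\Lambda\mathcal E^4\lesssim K^2$. This proves property 1.

For property 3, keep this $R$ and take $t_0=\delta^n$, where the real number $n$ satisfies $n(1-a)>3$ and $n(1+b)<5$. Such an $n$ exists when $5a+3b<2$.

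For $R=\delta^{3/2}/K$, we have $\|\nabla f\|_{L^\infty}^2\lesssim K^2\delta^{-3}$ and $\|f\|_{L^\infty}^2\le\delta^4$. Take $t_0=\delta^n$ with $n(1-a)>3$ and $n(1+b)<4$. This is possible when $4a+3b<1$, which proves property 2. $\square$

*Proof of Corollary 5.* For $F=-\zeta\nabla f_0$, the norm of $\Delta_kF$ in $L^2\cap L^\infty$ is at most $Ck^{1-\nu}\|f_0\|_{C^\nu}$. It is also at most $C\min\{k\|f_0\|_\infty,\Lambda\}$. Proposition 10 gives both upper bounds.

The family with $R=\delta^{3/2}/K$ has $\|f_0\|_\infty\le\delta^2$ and $\Lambda\lesssim K\delta^{-3/2}$. Hence $\|f_0\|_\infty^3\Lambda^4\lesssim K^4$. By interpolation, $\|f_0\|_{C^\nu}\lesssim K^\nu\delta^{2-7\nu/2}$, which tends to zero for $\nu<4/7$. $\square$
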